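# A short proof of the link between optimal power divergence and monotone HARA portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Černý, Maccheroni, Marinacci and Rustichini (2012) showed that, in an arbitrage-free market with finitely many bounded excess returns, the optimal portfolios for power divergence preferences are explicit multiples of those for expected monotone HARA utility. We give a short, self-contained proof of their theorem for every value of the risk parameter. A rescaling of densities expresses expected utility in terms of divergence utility. The optimal values, portfolios and cash shift are then read off two tangent lines of one explicit function of a real variable.

*Keywords:* Optimal portfolio; Divergence preferences; HARA utility; Monotone mean–variance preferences; Truncated quadratic utility

## 1. Introduction

Quadratic preferences can be made monotone by truncating the utility function, as in Černý (2003), or by restricting the variational form of mean–variance utility to nonnegative densities, as in Maccheroni et al. (2009). The first correction gives an expected utility $F$. The second gives a divergence utility $\Phi$ in the sense of Maccheroni et al. (2006). Černý et al. (2012, Theorem 1) proved that, for finitely many bounded and arbitrage-free excess returns, $F$ and $\Phi$ select the same portfolios up to leverage, and that this persists throughout the monotone HARA family. This note offers a simpler proof.

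The quadratic case shows the idea. For bounded $Y$ on a probability space $(\Omega,\mathcal F,P)$, both criteria are infima of

$$E\Big(ZY+\tfrac12(Z-1)^2\Big).$$

For $\Phi$ the infimum runs over $Z\ge0$ of mean one, while for $F$ the mean is free. Sorting the variables $Z$ by their mean $t$ gives

$$F(Y)=\inf_{t>0}\Big\{t^2\,\Phi(Y/t)+\tfrac12(t-1)^2\Big\}.\tag{1.1}$$

Let $\hat\Phi$ be the largest value of $\Phi$ over portfolio payoffs. For every such payoff, the expression in braces is a convex function of $t$ lying below the parabola

$$g(t)=t^2\hat\Phi+\tfrac12(t-1)^2.$$

It touches the parabola at $t$ exactly when $Y/t$ is optimal for $\Phi$. If it touches at the vertex $t=1/(1+2\hat\Phi)$, it has a horizontal tangent there and so is minimized there. Hence the largest value of $F$ is $\min g=\hat\Phi/(1+2\hat\Phi)$, and the optimal payoffs for $F$ are those for $\Phi$ divided by $1+2\hat\Phi$. The same argument works for the whole HARA family.

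The earlier proofs known to us run in the opposite direction. They start from the representation

$$\Phi(Y)=\sup_{\eta\in\mathbb R}\{\eta+F(Y-\eta)\}\tag{1.2}$$

and then rescale wealth. Černý et al. (2012) adapt (1.2) from Ben-Tal and Teboulle (2007), obtain optimizers from the recession directions of both $F$ and $\Phi$, show that the optimal $-\eta$ lies where utility is strictly increasing, and finally optimize over $\eta$. Černý (2020, Theorem 5.1) and Černý et al. (2025, Proposition 2.3) give short versions of the rescaling step in semimartingale markets. These cover only the quadratic case, and they quote Maccheroni et al. (2009) for the identification of $\Phi$ with the monotone hull of mean–variance utility. Černý et al. (2026) prove (1.2) for general kernels and unbounded payoffs. Their proof separates interior from corner values of $\eta$ and constructs nearly optimal densities at the corners.

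Our proof does not take (1.2) as an input, and it never searches over $\eta$: the optimal shift is the slope $g'(1)$. It makes no distinction between interior and corner solutions. Existence has to be checked only for $\Phi$, which is finite and Lipschitz, and then follows for $F$.

The tools are classical. Splitting a dual variable into a mass and a density, and using the homogeneity of power conjugates, are standard in utility maximization; see Kramkov and Schachermayer (1999), Goll and Rüschendorf (2001) and, for divergence utility in a complete market, Černý et al. (2026, Section 3.1). The touching argument is that of Benveniste and Scheinkman (1979). Lemma 2(ii) below is an instance of the interchange of infimum and integral in Rockafellar (1968). We prove these steps directly. Our contribution is to combine them so as to pass from $\Phi$ to $F$.

## 2. Main result

Fix $\gamma\in\bar{\mathbb R}\setminus\{0\}$ and put $\tau=1/\gamma$, with $\tau=0$ for $\gamma=\pm\infty$. On $\{x:1+\tau x>0\}$ the monotone HARA utility is

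$$f(x)=\begin{cases}\dfrac{(1+\tau x)^{1-\gamma}-1}{\tau-1}&\text{for }\tau\ne0,1,\\[2mm] \ln(1+x)&\text{for }\tau=1,\\ 1-e^{-x}&\text{for }\tau=0.\end{cases}$$

Where $1+\tau x<0$, it equals $\gamma/(\gamma-1)$ if $\gamma<0$ and $-\infty$ if $\gamma>0$. At $x=-\gamma$ it is extended by its limit from the side $1+\tau x>0$, which makes it upper semicontinuous.

Let $\varphi(z)=\sup_x\{f(x)-zx\}$ be the negative of the concave conjugate of $f$. For $z>0$,

$$\varphi(z)=\begin{cases}\dfrac{1-z^{1-\tau}}{\tau(1-\tau)}+\dfrac{z-1}{\tau}&\text{for }\tau\ne0,1,\\[2mm] z-1-\ln z&\text{for }\tau=1,\\ z\ln z-z+1&\text{for }\tau=0.\end{cases}\tag{2.1}$$

Moreover, $\varphi(0)=\varphi(0+)$, possibly infinite, and $\varphi=\infty$ on $(-\infty,0)$. The two preference functionals on $L^\infty(P)$ are

$$F(Y)=E(f(Y)),\qquad \Phi(Y)=\inf_{Z\in L^1_+(P):\,E(Z)=1}E\big(ZY+\varphi(Z)\big).$$

A vector $X\in L^\infty(P)^n$ of excess returns is *arbitrage free* if $\alpha X\ge0$ implies $\alpha X=0$ for all $\alpha\in\mathbb R^n$. Relations between random variables hold almost surely. Write

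$$\hat F=\sup_{\alpha\in\mathbb R^n}F(\alpha X),\qquad \hat\Phi=\sup_{\beta\in\mathbb R^n}\Phi(\beta X),\qquad D=1+(\tau-1)\hat F.$$

**Theorem 1** (Černý et al., 2012). *Let $\gamma\in\bar{\mathbb R}\setminus\{0\}$ and let $X\in L^\infty(P)^n$ be arbitrage free. Then $\hat F$ and $\hat\Phi$ are attained, $D>0$, and every maximizer $\hat\beta$ of $\Phi(\beta X)$ satisfies*

$$\hat\Phi=\max_{\eta\in\mathbb R,\,\beta\in\mathbb R^n}\{\eta+F(\beta X-\eta)\}=\max_{\eta\in\mathbb R}\{\eta+F(\hat\beta X-\eta)\}.\tag{2.2}$$

*In addition:*

(i) *the only optimal $\eta$ in either maximum, whatever the choice of $\hat\beta$, is*

$$\hat\eta=\begin{cases}\gamma\,(1-D^{1/\gamma})&\text{for }\gamma\in\mathbb R\setminus\{0,1\},\\ 0&\text{for }\gamma=1,\\ -\ln(1-\hat F)&\text{for }\gamma=\pm\infty;\end{cases}$$

(ii) *each optimal value determines the other through*

$$\hat\Phi=\begin{cases}\dfrac{\gamma^2}{1-\gamma}\,(D^{1/\gamma}-1)&\text{for }\gamma\in\mathbb R\setminus\{0,1\},\\[2mm] \hat F&\text{for }\gamma=1,\\ -\ln(1-\hat F)&\text{for }\gamma=\pm\infty;\end{cases}$$

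(iii) *as subsets of $\mathbb R^n$,*

$$\arg\max_\beta\Phi(\beta X)=D^{\tau}\,\arg\max_\alpha F(\alpha X),$$

*where the factor $D^\tau$ equals $1$ for $\gamma=1$ and for $\gamma=\pm\infty$.*

The quadratic case of Section 1 is $\gamma=-1$, where the factor is $(1-2\hat F)^{-1}=1+2\hat\Phi$.

## 3. Numerical example

It is tempting to prove Theorem 1 by inserting marginal utility as the worst-case density in $\Phi$. The following example, which is not needed for the proof, shows that this cannot work in general.

Let $\gamma=1/2$, so that $f(x)=\sqrt{1+2x}-1$ for $x\ge-1/2$. Take one asset with $X$ uniform on $(-1,3)$, and put $W=\sqrt{1+X}$. Then $E(W)=4/3$ and $E(1/W)=1$.

The concave function $\alpha\mapsto F(\alpha X)$ equals $-\infty$ for $\alpha>1/2$. Its left derivative at $1/2$ is $E(X/W)=1/3>0$. Hence $\hat\alpha=1/2$ is optimal, $\hat F=1/3$ and $D=4/3$. Theorem 1 gives

$$\hat\beta=\tfrac89,\qquad\hat\Phi=\tfrac7{18},\qquad\hat\eta=-\tfrac7{18}.$$

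By (2.2), a density attaining $\Phi(\hat\beta X)$ would have to minimize $z(\hat\beta X-\hat\eta)+\varphi(z)$ pointwise. It would therefore equal $f'(\hat\beta X-\hat\eta)=3/(4W)$, whose mean is $3/4$. So no worst-case density exists. The argument below uses only the values of infima and covers such cases without change.

## 4. Optimal portfolios via rescaled densities

This section states the three steps that lead to Theorem 1. All proofs are in the Appendix.

### 4.1. Results from convex analysis

We use two textbook facts (Rockafellar, 1970, Theorems 12.2 and 23.4). First, a proper upper semicontinuous concave function on $\mathbb R$ equals its biconjugate. Since $\varphi(0)=\varphi(0+)$, this reads

$$f(x)=\inf_{z\ge0}\{zx+\varphi(z)\}=\inf_{z>0}\{zx+\varphi(z)\}.\tag{4.1}$$

Second, a finite convex function on an open interval has a supporting line at every point.

From (2.1) we record that, for every $\tau$ and all $z>0$,

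$$\varphi(1)=\varphi'(1)=0,\qquad\varphi''(z)=z^{-1-\tau},\qquad z\varphi'(z)=(1-\tau)\varphi(z)+z-1.\tag{4.2}$$

In particular, $\varphi\ge0$ and $\Phi(0)=0$. Also $|\Phi(Y)-\Phi(Y')|\le\|Y-Y'\|_\infty$, directly from the definition, so $\Phi$ is finite and continuous.

### 4.2. Preferences

For $Y\in L^\infty(P)$ and $t>0$, let

$$v_Y(t)=\inf_{Z\in L^1_+(P):\,E(Z)=t}E\big(ZY+\varphi(Z)\big).$$

The first lemma is the general form of (1.1).

**Lemma 2.** *For every $Y\in L^\infty(P)$:*

(i) *$v_Y$ is finite and convex on $(0,\infty)$, and $v_Y(t)=t^{1-\tau}\Phi(t^\tau Y)+\varphi(t)$;*

(ii) *$F(Y-\eta)=\inf_{t>0}\{v_Y(t)-\eta t\}$ for every $\eta\in\mathbb R$.*

### 4.3. Portfolio selection problems

From now on $X\in L^\infty(P)^n$ is arbitrage free. Set

$$M=\{\alpha X:\alpha\in\mathbb R^n\},\qquad B=\{Y\in M:\Phi(Y)=\hat\Phi\}.$$

**Lemma 3.** *The set $B$ is nonempty, and $k:=1-\tau(1-\tau)\hat\Phi>0$.*

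Now define

$$g(t)=t^{1-\tau}\hat\Phi+\varphi(t),\qquad t>0.$$

Each tangent line of $g$ solves one expected utility problem.

**Proposition 4.** *Let $t>0$ and $\eta=g'(t)$. Then*

$$\max_{Y\in M}F(Y-\eta)=g(t)-\eta t,$$

*and the set of maximizers is $t^{-\tau}B$.*

Theorem 1 follows by using the tangent at $t=1$ and the horizontal tangent.

## 5. Final remarks

The slope of a supporting line of $v_Y$ is a Lagrange multiplier for the constraint on $E(Z)$, so duality is still present, but only in one real variable. Indeed, taking $\eta$ in Lemma 2(ii) to be such a slope at $t=1$ proves (1.2), with attainment, for power kernels and bounded $Y$.

The proof uses only that $M$ is a closed cone in a finite-dimensional subspace of $L^\infty(P)$ whose only nonnegative element is $0$. It therefore applies unchanged when portfolios are confined to a polyhedral cone, for example by a ban on short sales.

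The simplification concerns Theorem 1. We do not recover the existence results for general utilities in Černý et al. (2012, Section 4), nor the results for unbounded payoffs and dynamic trading cited in Section 1.

## Appendix. Proofs

**Proof of Lemma 2.** (i) For $t>0$ and $z\ge0$,

$$\varphi(tz)=t^{1-\tau}\varphi(z)+\varphi(t)+t\varphi'(t)(z-1).$$

Indeed, by (4.2) the two sides have the same second derivative in $z>0$, and the same value and slope at $z=1$. The case $z=0$ follows by taking limits. Hence, for $Z\ge0$ with $E(Z)=1$,

$$E\big(tZY+\varphi(tZ)\big)=t^{1-\tau}E\big(Z\,t^\tau Y+\varphi(Z)\big)+\varphi(t).$$

Taking the infimum over such $Z$ gives the formula, and with it finiteness. Convexity holds because $E(ZY+\varphi(Z))$ is convex in $Z$ and $E(Z)$ is linear.

(ii) Since $v_{Y-\eta}(t)=v_Y(t)-\eta t$, we may assume $\eta=0$. By (4.1), $F(Y)\le v_Y(t)$ for all $t>0$.

For the converse, let $Z_m$ be the pointwise minimizer of $zY+\varphi(z)$ over $z\in[1/m,m]$. As $\varphi'$ is strictly increasing, $Z_m$ is unique and is a monotone function of $Y$, hence measurable. By (4.1), the sequence $Z_mY+\varphi(Z_m)$ decreases to $f(Y)$, and its first term is the bounded variable $Y$. Monotone convergence gives

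$$\inf_{t>0}v_Y(t)\le E\big(Z_mY+\varphi(Z_m)\big)\downarrow F(Y).\qquad\square$$

**Proof of Lemma 3.** For $Y\in M$ and $c>0$, consider the density

$$Z=\frac{1+c\,1_{\{Y<0\}}}{1+c\,P(Y<0)},$$

for which $E(\varphi(Z))<\infty$. If $Y\neq0$, absence of arbitrage gives $P(Y<0)>0$, so $E(ZY)<0$ for large $c$. Fix such a $c$ and call the resulting density $Z_Y$. For $Y=0$ put $Z_Y=1$.

The set $K=\{Y\in M:\Phi(Y)\ge0\}$ is closed and contains $0$. Suppose it is unbounded. Since $M$ is finite-dimensional, there are $Y_j\in K$ with $\|Y_j\|_\infty\to\infty$ and $Y_j/\|Y_j\|_\infty\to Y\in M\setminus\{0\}$. Then

$$0\le\Phi(Y_j)\le E(Z_YY_j)+E(\varphi(Z_Y))\to-\infty,$$

which is absurd. So $K$ is compact, and the continuous function $\Phi$ attains its supremum $\hat\Phi\ge0$.

The inequality $k>0$ is now clear unless $0<\tau<1$. In that case take $Y\in B$. Then $\hat\Phi\le E(\varphi(Z_Y))$, and (2.1) gives $k\ge E(Z_Y^{1-\tau})>0$. $\square$

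**Proof of Proposition 4.** Let $Y\in M$. By Lemma 2(i), $v_Y\le g$ on $(0,\infty)$, and $v_Y(t)=g(t)$ if and only if $t^\tau Y\in B$. By Lemma 2(ii),

$$F(Y-\eta)\le v_Y(t)-\eta t\le g(t)-\eta t.\tag{A.1}$$

If $t^\tau Y\notin B$, the second inequality is strict.

If $t^\tau Y\in B$, the second inequality is an equality. A supporting line of $v_Y$ at $t$ then lies below $g$ and meets it at $t$, so its slope is $g'(t)=\eta$. Thus $t$ minimizes $s\mapsto v_Y(s)-\eta s$, and by Lemma 2(ii) the first inequality in (A.1) is an equality too. Since $B\neq\emptyset$, the claim follows. $\square$

**Proof of Theorem 1.** Lemma 3 shows that $\hat\Phi$ is attained.

*The tangent at $t=1$.* We have $g(1)=\hat\Phi$. Put $\hat\eta=g'(1)=(1-\tau)\hat\Phi$. By Proposition 4,

$$\hat\eta+F(Y-\hat\eta)=\hat\Phi\qquad\text{for every }Y\in B.$$

For arbitrary $Y\in M$ and $\eta\in\mathbb R$, Lemma 2 gives

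$$\eta+F(Y-\eta)\le\inf_{s>0}\{g(s)-\eta(s-1)\}\le g(1)=\hat\Phi.$$

The last inequality is strict unless $s=1$ is a minimizer, which requires $\eta=g'(1)$. This proves (2.2) and the uniqueness of $\hat\eta$.

*The horizontal tangent.* By (2.1), $g'(t)=(1-kt^{-\tau})/\tau$ if $\tau\ne0$, and $g'(t)=\hat\Phi+\ln t$ if $\tau=0$. Since $k>0$, the derivative vanishes at

$$t_0=k^{1/\tau}\quad(\tau\neq0),\qquad t_0=e^{-\hat\Phi}\quad(\tau=0).\tag{A.2}$$

By Proposition 4, $F$ attains its maximum $\hat F=g(t_0)$ on $M$, and it does so exactly on $t_0^{-\tau}B$.

The last identity in (4.2) gives $tg'(t)=(1-\tau)g(t)+t-1$. At $t=t_0$ this says

$$t_0=1+(\tau-1)\hat F=D.$$

Hence $D>0$, and $\alpha$ maximizes $F(\alpha X)$ if and only if $D^\tau\alpha X\in B$. This is (iii).

*The formulas.* It remains to put $t_0=D$ in (A.2).

- For $\tau\ne0,1$, we get $1-\tau(1-\tau)\hat\Phi=D^\tau$.
- For $\tau=0$, we get $\hat\Phi=-\ln(1-\hat F)$.
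- For $\tau=1$, we have $t_0=1$, so $\hat F=g(1)=\hat\Phi$.

These are the three cases of (ii). Multiplying them by $1-\tau$ gives (i). $\square$
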